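# Optimal Corruption Robust Evaluation of a Policy Set from Its Own Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the values of all policies in a given set $\Pi$ when only members of $\Pi$ may be rolled out and an adversary corrupts the episodes. For stationary tabular MDPs with a fixed number of states and actions and returns in $[0,1]$, we show that the optimal number of episodes is
$$\Theta\Big(\frac1{\epsilon^2}+\frac{C+\log^*H}{\epsilon}\Big),$$
where $\epsilon$ is the accuracy, $C$ is a known corruption budget, and $\log^*H$ is the iterated logarithm of the horizon. Thus staying inside $\Pi$ rules out horizon-free guarantees, but costs far less than the polylogarithmic factors of existing methods. Corruption adds to this cost and does not multiply it.

## 1 Introduction

In episodic reinforcement learning (RL), a learner repeatedly runs policies for $H$ steps in an unknown Markov Decision Process (MDP). One way to make the learner robust is to treat policies as the arms of a bandit and to discard or down-weight the bad ones. This requires a sub-algorithm that evaluates a whole set $\Pi$ of policies at once. The sub-algorithm must be *proper*, meaning that it rolls out only members of $\Pi$, because other policies may incur large regret.

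The closest work is by Chen, Du and Jamieson (2021), whose corruption robust algorithms rest on a proper evaluator called EstAll. With returns scaled to $[0,1]$, $S$ states and $A$ actions, it uses $\tilde O(S^3A^3H^2\log|\Pi|/\epsilon^2)$ episodes, provided the transition corruption is small enough. It builds on the evaluator of Wang et al. (2020), which has no corruption guarantee and pays $\mathrm{polylog}(H)/\epsilon^3$. Both analyses let visit counts double until they reach $H$, which takes $\log H$ rounds.

A learner that may run any policy can find a near-optimal one with no dependence on $H$ (Li et al., 2021). We therefore ask: *how much of the horizon dependence is the price of staying inside $\Pi$?*

**Our contribution:** We determine this price. Factors polynomial in $S$ and $A$ are omitted below.

- We give a proper evaluator that uses $O(1/\epsilon^2+(C+\log^*H)/\epsilon)$ episodes for every $\Pi$, even if the adversary sees the chosen policy.
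- We prove a matching lower bound. The term $\log^*H/\epsilon$ is needed already with five states and no corruption.
- We show that the Markov property of the policies is responsible for this small price. For policies with memory, $\log^*H$ becomes $\log H$, up to a factor $\log\log H$.

**Related Work:** Horizon-free regret was obtained by Zhang et al. (2022) and sharpened by Zhou et al. (2026). These algorithms choose their exploration policies freely. Optimistic model-based methods (Wang et al., 2024) can be restricted to a class, but their bounds contain powers of $\log H$. Bounds for multiple-policy evaluation (Dann et al., 2023; Chen et al., 2024) and the additive corruption bound of Wei et al. (2022) are polynomial in $H$. We know of no earlier proper evaluator with sublogarithmic dependence on $H$, and of no lower bound for this problem that grows with $H$.

Our analysis is related to the coin problem (Brody and Verbin, 2010). Steinberger (2013) showed that a read-once branching program of width $w$ and length $n$ amplifies the bias of a coin by at most $O(\log n)^{w-2}$. Here the length would be $H$, so we need, and prove, a bound that does not involve the length. Martingales with boundedly many values were studied qualitatively by Sonin (2008).

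We also borrow four ideas: tracking quantiles of visit counts (Wang et al., 2020), backtracking to recover from wrong answers (Feige et al., 1994), optimal design for misspecified linear models (Lattimore et al., 2020), and the tribes function (Ben-Or and Linial, 1985).

**Structure of the paper:** Section 2 defines the problem. Section 3 gives the main algorithm and results, and Section 4 gives the exploration sub-algorithm. Complete proofs are in the appendix.

## 2 Preliminaries

**Episodic reinforcement learning.** The nominal MDP is stationary and has a fixed start state. We call $x=(s,a)$ a *pair* and $e=(x,s')$ an *edge out of $x$*, and write $P_e=P(s'\mid x)$. The reward at $x$ is nonnegative, has unknown mean $r_x$, and is drawn independently of the next state. The return of an episode lies in $[0,1]$. A policy is a sequence of $H$ maps from states to actions, and $V^\pi$ is its nominal expected return.

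**Corruption.** In episode $t$, the adversary sees the history and the policy $\pi_t$. It may replace the law of the episode by any law with return in $[0,1]$. Its cost $c_t$ is the total variation distance between the two laws of the state sequence, plus the absolute change in expected return. It has *budget $C$* if, given any past, the expected sum of its remaining costs is at most $C$.

This covers an adversary that rewrites $C/2$ episodes. It also covers the "cheated" adversary of Chen et al. (2021), with $C=C^p+C^r/H$ in their notation, as one sees by coupling the two episodes until their transitions first differ.

**Proper evaluation.** An evaluator knows $S,A,H,\Pi,\epsilon,C$ and runs only policies in $\Pi$. With probability at least $3/4$, it must output estimates with $\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le\epsilon$. Let $N^*$ be the least number of episodes that suffices for every $\Pi$, MDP and adversary.

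**Marks.** Given rates $\mu_e\in[0,1]$, mark each use of edge $e$ independently with probability $\mu_e$. For a kernel $K$, let $g_K^\pi(\mu)$ be the probability that an episode of $\pi$ has a mark. Let $m_e$ and $m_x$ be the expected numbers of uses of $e$ and $x$ up to and including the first marked step. Then
$$g^\pi_K(\mu)=\sum_e m_e\mu_e,\qquad m_e=m_xK_e. \tag{1}$$
The $m$'s are nonincreasing in $\mu$. The function $g$ is nondecreasing, and $g(\mu\vee\mu')\le g(\mu)+g(\mu')$ for the entrywise maximum. A rate assigned to a pair applies to all edges out of it. We write $\mathbf 1_x,\mathbf 1_e$ for indicator vectors.

**Other Conventions and Notations.** Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and $\log^*H=\min\{j:\mathrm{tow}(j)\ge H\}$. Put $d=SA(1+S^2A)$. The symbol $c_0$ denotes a sufficiently large absolute constant.

## 3 Main Algorithm and Results

### 3.1 The Algorithm and the Upper Bound

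The algorithm first learns features in which the values are almost linear. It then runs Monte Carlo on an optimal design.

> **Algorithm 1: LinEval**
>
> 1. Run StackExplore (Section 4) with $\zeta=\epsilon/(6\sqrt d)$ to obtain $\phi:\Pi\to\mathbb R^d$.
> 2. Find a distribution $\nu$ on $\Pi$ with $\phi(\pi)^\top\Sigma^+\phi(\pi)\le d$ for all $\pi\in\Pi$, where $\Sigma=\mathbb E_\nu[\phi\phi^\top]$ has range $\mathrm{span}\,\phi(\Pi)$. Such a $\nu$ exists (Kiefer and Wolfowitz, 1960).
> 3. For $n=\lceil c_0d(\min\{d,\ln 2|\Pi|\}/\epsilon^2+C/\epsilon)\rceil$ episodes, run $\pi_t\sim\nu$ and observe its return $G_t$.
> 4. Output $\hat V^\pi=\frac1n\sum_t\phi(\pi)^\top\Sigma^+\phi(\pi_t)\,G_t$.

**Theorem 1.** *For $\epsilon\in(0,1)$, LinEval is a proper evaluator. Its number of episodes is at most*
$$O\Big(\frac{d\min\{d,\ln 2|\Pi|\}}{\epsilon^2}\Big)+\mathrm{poly}(S,A)\,\frac{C+\log^*H+\log(2/\epsilon)}{\epsilon}.$$

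**Corollary 1.** *For known $C$ and $T\ge2$, a learner that plays only policies in $\Pi$ can guarantee*
$$\mathbb E\sum_{t=1}^T\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi_t}\Big)\le \mathrm{poly}(S,A)\,\big(\sqrt T+C+\log^*H\big)\log^3T.$$

### 3.2 The Lower Bound

**Theorem 2.** *For $S\ge5$, $A\ge6$ and $\epsilon\le1/8$, we have $N^*=\Omega\big(1/\epsilon^2+(C+\log^*H)/\epsilon\big)$.*

Since $\log(2/\epsilon)/\epsilon=O(1/\epsilon^2)$, Theorems 1 and 2 match for fixed $S$ and $A$.

**Theorem 3.** *Fix $S\ge5$ and $A\ge6$, let $\epsilon\le 1/8$, and allow policies to depend on earlier states of the episode. Then $N^*=O(1/\epsilon^2+(C+\log H)/\epsilon)$, and $N^*=\Omega(\log H/(\epsilon\log\log H))$ for large $H$.*

### 3.3 Analysis Sketch for Theorem 2

The hard MDP contains one coin of unknown bias. Each policy guesses the digits of the bias, tests them in order, and quits at its first wrong guess. A Markov policy cannot count heads, but it can detect a difference $\delta$ by searching for a long run of heads among $2^{O(1/\delta)}$ flips. Each digit is placed so far out that the earlier tests reveal almost nothing about it. About $\log^*H$ tests fit in an episode, and each episode reveals $O(1)$ new digits on average.

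## 4 The Sub-algorithm and the Results

### 4.1 Algorithm

Given $\zeta\in(0,1)$, set $w=S+1$ and
$$\alpha=\frac{\zeta}{c_0SA},\qquad \beta=\frac{\alpha}{40S^2A},\qquad F=\Big\lceil\frac{c_0\ln(2S^2A)}{\beta}\Big\rceil,$$
$$J_0=\Big\lceil64w\log_2\frac{200wS^2A}{\alpha}\Big\rceil,\qquad J=J_0+\log^*H,\qquad R=\lceil100(S^2AJ+3C)\rceil.$$
Let $L_j=j$ for $0\le j\le J_0$, and $L_j=\lfloor2^{L_{j-1}/(32w)}\rfloor$ for $j>J_0$.

Each edge $e$ has a stack of policies, initially empty, whose height we denote by $j_e$. The top policy is believed to use $e$ many times. We call $e$ *known* if $j_e\ge1$, and set $\tau_e=2^{-L_{j_e}}$. Informally, the model is trusted for about $1/\tau_e$ uses of $e$. Only the stacks are carried between rounds, so corrupted samples cannot enter later estimates.

> **Algorithm 2: StackExplore.** Perform $R$ rounds as follows.
>
> 1. For each known edge $e=(x,s')$, run its top policy $F$ times. Let $k_e=\lceil F\beta\,2^{L_{j_e-1}}/2\rceil$. If these episodes use $e$ fewer than $k_e$ times, **pop** its stack and end the round. Otherwise set $\hat p_e=k_e/D_e$, where $D_e$ counts their visits to $x$ up to and including the $k_e$-th use of $e$.
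> 2. Form a kernel $\hat P$ by normalizing $\hat p$ over the known edges out of each pair. A pair with no known edge gets a self-loop.
> 3. For each pair $x$, let $\lambda_x$ be the largest number in $(0,1]$ with $\max_{\pi\in\Pi}g^\pi_{\hat P}(\lambda_x\mathbf 1_x)\le\alpha$. Let $\pi_x$ attain this maximum, and run it $F$ times.
> 4. Let $N_e$ be the number of uses of $e$ in an episode. If, for some $x$ and $e$, the average of $1-(1-\tau_e)^{N_e}$ over the episodes of $\pi_x$ is at least $2\beta$, **push** one such $\pi_x$ onto the stack of $e$ and end the round.
> 5. Otherwise the round is *quiet*. For each $x$ with $\lambda_x<1$, let $\tilde P(\cdot\mid x)$ be the empirical law of the first $k_x=\lceil F\alpha/(6\lambda_x)\rceil$ transitions from $x$ in the episodes of $\pi_x$. Output the features (2).
>
> After the last round, return the output of a uniformly random round. Undefined quantities are set arbitrarily.

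To define the features, let $N_x$ be the number of visits of a path to $x$, and consider the following polynomial in the entries of $K$:
$$M_x^\pi(K)=\sum_{\text{paths consistent with }\pi}N_x\prod_{h=1}^H(1-\lambda_{x_h})K_{e_h}.$$
The features are its values and first derivatives at $\tilde P$:
$$\phi(\pi)=\Big(\big(M^\pi_x(\tilde P)\big)_x,\ \big(\partial_{K_e}M^\pi_x(\tilde P)\big)_{x,e}\Big)\in\mathbb R^d. \tag{2}$$

### 4.2 Results and Sketch Analysis

**Theorem 4 (Linearization).** *StackExplore uses $O\big(S^5A^3\ln(2SA)(C+S^2AJ)/\zeta\big)$ episodes. With probability at least $0.98$, there is a $\theta\in\mathbb R^d$ with $|V^\pi-\langle\phi(\pi),\theta\rangle|\le\zeta$ for all $\pi\in\Pi$.*

The rapid growth of $L_j$ is justified by the next result, whose bound does not depend on $T$.

**Theorem 5 (Martingales with few values).** *Let $X_1,\dots,X_{T+1}$ be a martingale in $[0,1]$ such that each $X_t$ takes at most $w$ values. For every integer $L\ge1$,*
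$$\sum_{t=1}^T\mathbb E\big(|X_{t+1}-X_t|-2^{-L}\big)_+\le4w(4L)^{8w}.$$

**Proof Sketch for Theorem 4:** Under a Markov policy, the conditional probability of a mark is such a martingale. Hence relative accuracy $L^{-O(S)}$ on an edge suffices to predict $2^L$ uses of it, and stacks of height $J$ are enough. A corrupted round changes one stack entry, so it wastes $O(1)$ rounds. In a typical quiet round, every policy in $\Pi$ is covered by the data. The first-order expansion of its value around $\tilde P$ then has error $O(SA\alpha)$.

## 5 Discussion

Our bounds are tight in $H$, $\epsilon$ and $C$, but we have not optimized the powers of $S$ and $A$. The algorithm needs an upper bound on $C$. Like EstAll, it also searches over $\Pi$, so it is not computationally efficient for large classes. Whether an efficient version exists for structured classes remains open.

## A Organization of appendix

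Appendix B proves Theorem 5, and Appendix C uses it to prove Theorem 4. Appendix D derives the upper bounds. Appendix E proves the lower bounds and can be read independently.

## B Analysis for Theorem 5

A *kink* of a function on $\{0,\dots,n\}$ is an interior point with nonzero second difference.

**Lemma 1.** *Let $L\ge1$ and $n=2^l$ with $0\le l\le L$. Let $u_1\le v_1\le u_2\le\dots\le v_T$ be convex functions on $\{0,\dots,n\}$. Suppose that, for each $t$, the set $\mathcal K_t$ of kinks of $u_t$ or $v_t$ has at most $k$ points. Then*
$$\sum_t\max(v_t-u_t)\le B_k\,\Gamma,\qquad\text{where } B_k=2(16L^2)^k,\quad\Gamma=\max(v_T-u_1).$$

*Proof.* Write $\Delta_t=v_t-u_t$. At each fixed point, $\sum_t\Delta_t\le\Gamma$. If $\mathcal K_t$ is empty, then $\max\Delta_t\le\Delta_t(0)+\Delta_t(n)$. This proves the case $k=0$, and we proceed by induction on $k$.

If $\mathcal K_t$ is nonempty, let $I(t)$ be the smallest dyadic interval whose interior contains it. Since $\Delta_t$ is linear on each side of $I(t)$,
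$$\max\Delta_t\le\Delta_t(0)+\Delta_t(n)+\max_{I(t)}\Delta_t.$$
By minimality, the interior of each half of $I(t)$ contains at most $k-1$ points of $\mathcal K_t$.

Fix one of the at most $L$ possible lengths of $I(t)$. List the times with this length in order, and split the list into maximal runs that share an interval. Let run $i$ have interval $I_i$ and first time $t_i$. Put $f_i=u_{t_{i+1}}-u_{t_i}$, with $v_T$ in place of $u_{t_{i+1}}$ for the last run. Then $f_i\ge0$ and $\sum_if_i\le\Gamma$ pointwise. By the induction hypothesis on the two halves of $I_i$,
$$\sum_{t\in\text{run }i}\max_{I_i}\Delta_t\le2B_{k-1}\max_{I_i}f_i.$$

Suppose $I_{i+1}$ lies to the right of $I_i=[a,b]$. Then $u_{t_{i+1}}$ is linear on $[0,b]$, so $f_i$ is concave and nonnegative there. Choose a power of two $z\in[b/3,2b/3]$, which is an integer because $b\ge2$. Concavity gives $\max_{I_i}f_i\le3f_i(z)$. If $I_{i+1}$ lies to the left, the same bound holds at a point $z=n-2^j$.

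At most $2L$ points $z$ can arise, and the last run has $\max f_i\le\Gamma$. So $\sum_i\max_{I_i}f_i\le(6L+1)\Gamma$. Summing over lengths gives the total bound $(2+2L(6L+1)B_{k-1})\Gamma\le B_k\Gamma$. ∎

*Proof of Theorem 5.* Let $n=2^L$ and $u_t(i)=\mathbb E(X_t-i/n)_+$. These functions are convex, take values in $[0,1]$, and are nondecreasing in $t$. Each value of $X_t$ creates at most two kinks. Lemma 1 with $v_t=u_{t+1}$ and $k=4w$ gives
$$\sum_t\max(u_{t+1}-u_t)\le2(4L)^{8w}.$$

Fix a value $y$ of $X_t$ and let $i=\lceil ny\rceil$. By Jensen's inequality, every value of $X_t$ contributes a nonnegative amount to $u_{t+1}(i)-u_t(i)$. Hence
$$u_{t+1}(i)-u_t(i)\ge\mathbb E\big[(X_{t+1}-X_t-1/n)_+;\,X_t=y\big].$$
The functions $\mathbb E(i/n-X_t)_+$ have the same increments in $t$, so $i=\lfloor ny\rfloor$ gives the same bound for downward jumps. Summing over the $w$ values, the two directions and $t$ completes the proof. ∎

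## C Analysis for the StackExplore Sub-algorithm

### C.1 High Probability Events

Call a policy at height $j$ of the stack of $e$ *genuine* if $g^\pi_P(2^{-L_{j-1}}\mathbf 1_e)\ge\beta$. Let $\rho_j=2^{-L_{j-1}/2}/4$. We define four events, each concerning only the steps that a round executes.

- $\mathcal E_1$: No genuine policy is popped.
- $\mathcal E_2$: Every computed $\hat p_e$ satisfies $|\ln(\hat p_e/P_e)|\le\rho_{j_e}$.
- $\mathcal E_3$: In Step 4, an average of at least $2\beta$ implies $g_P^{\pi_x}(\tau_e\mathbf 1_e)\ge\beta$, and a smaller average implies $g_P^{\pi_x}(\tau_e\mathbf 1_e)\le4\beta$.
- $\mathcal E_4$: Whenever $\lambda_x<1$ and $g_P^{\pi_x}(\lambda_x\mathbf 1_x)\ge\alpha/3$, Step 5 has its $k_x$ samples, and $\chi_x^2:=\sum_{e\text{ out of }x}(\tilde P_e-P_e)^2/P_e\le\lambda_x/10$.

**Lemma 2.** *For any initial stacks, an uncorrupted round satisfies all four events with probability at least $0.999$.*

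*Proof.* The variable $1-(1-\mu)^{N_e}$ lies in $[0,1]$, has mean $g_P^\pi(\mu\mathbf 1_e)$, and is at most $\mu N_e$. The same holds for pairs. So multiplicative Chernoff bounds show that each instance of $\mathcal E_1$, of $\mathcal E_3$, and of the sample count in $\mathcal E_4$ fails with probability at most $e^{-F\beta/8}$.

Within each batch of $F$ episodes, the transitions from $x$ can be read off a fresh i.i.d. sequence with law $P(\cdot\mid x)$. A violation of $\mathcal E_2$ means that the $k_e$-th occurrence of $e$ in this sequence comes before position $k_ee^{-\rho_{j_e}}/P_e$ or after position $k_ee^{\rho_{j_e}}/P_e$. Binomial Chernoff bounds make this probability at most $2\exp(-k_e\rho_{j_e}^2/3)\le2e^{-F\beta/96}$.

Finally, the first $k_x$ entries of such a sequence have $\mathbb E\chi_x^2\le S/k_x$. By Markov's inequality, $\chi_x^2>\lambda_x/10$ with probability at most $60S/(F\alpha)$. A union bound finishes the proof when $c_0$ is large. ∎

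Couple each actual round with an uncorrupted round that starts from the same stacks, using a maximal coupling of the state sequences until they first differ. Call the round *faithful* if they never differ and the uncorrupted round satisfies all four events. By Lemma 2, the number $U$ of unfaithful rounds satisfies
$$\mathbb EU\le C+R/1000. \tag{3}$$

### C.2 Lemma related to the stacks

**Lemma 3.** *All but at most $S^2AJ+3U$ rounds are faithful and quiet.*

*Proof.* Put $y_j=L_j/(64w)$. We have $2^{y_{J_0}}\ge200w$ and $L_{j+1}\ge4^{y_j}-1$ for $j\ge J_0$. By induction, $y_{j+1}\ge2^{y_j}$ for these $j$. Hence $L_J\ge\max\{J_0,64wH\}>\log_2(H/\beta)$. A push requires $\tau_eH\ge2\beta$, even with corrupted data. So no stack exceeds height $J$.

A faithful round pushes only genuine policies, by $\mathcal E_3$, and pops only non-genuine ones, by $\mathcal E_1$. Thus each pop either occurs in an unfaithful round or undoes the push of one. A round makes at most one change, so there are at most $U$ pops. There are then at most $S^2AJ+U$ pushes, and at most $U$ unfaithful quiet rounds. ∎

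### C.3 Lemmas related to quiet rounds

Fix a faithful quiet round. Let $Q$ be the kernel $P$ conditioned, at each pair, on using a known edge. At pairs with no known edge, $Q$ has the same self-loop as $\hat P$.

**Lemma 4.** *For every policy $\pi$ and all rates $\mu\ge\tau$, we have $g^\pi_{\hat P}(\mu)\le2g^\pi_Q(\mu)+\alpha/50$. The same holds with $\hat P$ and $Q$ exchanged.*

*Proof.* Let $\xi_e=\ln(\hat p_e/P_e)$ on known edges and $\xi_e=0$ elsewhere. For $z\in[0,1]$, define the kernel $K^z_e\propto Q_e\exp(z\xi_e)$, so that $K^0=Q$ and $K^1=\hat P$. Put $\psi(z)=g^\pi_{K^z}(\mu)$.

Under $K^z$, let $X_h$ be the probability that the episode has a mark, given the history before step $h$. It equals $1$ if a mark has occurred, and otherwise depends only on $h$ and $s_h$. So $X$ is a martingale with at most $w$ values at each time. Let $\Delta_h=X_{h+1}-X_h$.

The derivative in $z$ of the log-likelihood of step $h$ is $\xi_{e_h}$ minus its conditional mean. Since $\Delta_h$ also has conditional mean zero,
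$$\psi'(z)=\mathbb E\sum_h\xi_{e_h}\Delta_h.$$
Only steps up to the first mark contribute. We split the known edges by height.

If $j_e\le J_0$, then $\mathcal E_2$ gives $\xi_e^2\le\tau_e/4\le\mu_e/4$. Also $\mathbb E\sum_h\Delta_h^2=\mathrm{Var}(X_{H+1})\le\psi$. By Cauchy–Schwarz and (1), these edges together contribute at most $(\sum_em_e\mu_e/4)^{1/2}\psi^{1/2}=\psi/2$ in absolute value.

If $j=j_e>J_0$, then (1) gives $2^{-L_j}m_e\le1$. By Theorem 5, the edge $e$ contributes at most
$$\rho_j\big(1+4w(4L_j)^{8w}\big)\le\tfrac{5w}4\,2^{16w-L_{j-1}/4}\le\frac{\alpha}{100S^2A},$$
where the last step uses $L_{j-1}\ge J_0$.

Therefore $|\psi'|\le(\psi+\alpha/50)/2$. So $\psi+\alpha/50$ changes by a factor of at most $\sqrt e<2$ on $[0,1]$, which gives both claims. ∎

**Lemma 5.** *(a) If $\lambda_x<1$, then $g_P^{\pi_x}(\lambda_x\mathbf 1_x)\ge\alpha/3$. (b) Every $\pi\in\Pi$ has $g_P^\pi(\lambda)\le13SA\alpha$.*

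*Proof.* Let $u_x$ be the $P$-probability of leaving $x$ by an unknown edge, and let $\bar\tau_x=\sum_{e\text{ out of }x}P_e\tau_e$. Unknown edges have $\tau_e=1$, so $u_x\le\bar\tau_x$. Couple episodes under $P$ and $Q$ until the former uses an unknown edge. This gives
$$g_Q^\pi(\mu)\le g_P^\pi(\mu)\ \text{ for }\mu\ge\tau,\qquad g_P^\pi(\lambda)\le g_Q^\pi(\lambda)+g_Q^\pi(u). \tag{4}$$

(a) By continuity, $g_{\hat P}^{\pi_x}(\lambda_x\mathbf 1_x)=\alpha$. Let $\mu=\lambda_x\mathbf 1_x\vee\tau$. Lemma 4 and (4) give $g_P^{\pi_x}(\mu)\ge0.49\alpha$. Because the round is quiet, $\mathcal E_3$ gives $g_P^{\pi_x}(\tau)\le4\beta S^2A=\alpha/10$.

Let the $m$'s refer to $(P,\pi_x,\mu)$. By (1) and monotonicity,
$$\sum_em_e\tau_e\le\alpha/10,\qquad g_P^{\pi_x}(\lambda_x\mathbf 1_x)\ge m_x\lambda_x\ge0.49\alpha-0.1\alpha\ge\alpha/3.$$

(b) The last display also gives $m_x\bar\tau_x\le m_x\lambda_x$ with $m_x>0$. Hence $\bar\tau_x\le\lambda_x$, and this is trivial when $\lambda_x=1$. Since $|\xi_e|\le1/4$, we have $\hat P_e\le2Q_e$. Conditioning on known edges cannot increase the mean of $\tau$, so $\sum_{e\text{ out of }x}\hat P_e\tau_e\le2\lambda_x$. For $\pi\in\Pi$, (1) and Step 3 now give
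$$g_{\hat P}^\pi(\lambda\vee\tau)\le3g_{\hat P}^\pi(\lambda)\le3SA\alpha.$$
Finally, (4), the bound $u\le\lambda$ and Lemma 4 give
$$g_P^\pi(\lambda)\le2g_Q^\pi(\lambda\vee\tau)\le12SA\alpha+\alpha/25.\qquad∎$$

**Lemma 6.** *Let $\theta=\big((r_x)_x,(r_x(P_e-\tilde P_e))_{x,e}\big)$. Then $|V^\pi-\langle\phi(\pi),\theta\rangle|=O(g_P^\pi(\lambda))$ for every $\pi$, with an absolute constant.*

*Proof.* Write $g=g_P^\pi(\lambda)$. Run $\pi$ under $P$ with rates $\lambda$, drawing each mark before its transition. Let $y_h=\tilde P_{e_h}/P_{e_h}-1$ before the first marked step, and $y_h=0$ from that step on. Define
$$Y=\sum_hy_h,\qquad Z=\prod_h(1+y_h),\qquad Z'=\sum_hy_h\prod_{h'\ne h}(1+y_{h'}).$$

The sum $f=\sum_hr_{x_h}$ is the expected return given the path, so $f\in[0,1]$ almost surely. Paths through a pair with $\lambda_x=1$ contribute nothing to (2). At other pairs, $P_e=0$ implies $\tilde P_e=0$, so paths of $P$-probability zero contribute nothing to $\langle\phi(\pi),\theta\rangle$. Expanding (2) therefore gives
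$$\langle\phi(\pi),\theta\rangle=\mathbb E\big[f\,(Z-Z');\text{ no mark}\big].$$
Since $V^\pi=\mathbb Ef$, the error is at most $g+\mathbb E|1-Z+Z'|$.

Let $\Xi=Y^2+\sum_hy_h^2+(Z-1)^2+Z'^2$. We claim that $|1-Z+Z'|=O(\Xi)$ pointwise. If $\Xi\ge1/4$, the left side is at most $2\sqrt\Xi\le4\Xi$. Otherwise $|Z-1|$ and all $|y_h|$ are at most $1/2$, and Taylor expansion gives
$$Z-1=\ln Z+O(\Xi)=Y+O(\Xi),\qquad Z'=Z\sum_h\frac{y_h}{1+y_h}=Y+O(\Xi).$$

It remains to show $\mathbb E\Xi=O(g)$. Given the past, $y_h$ has mean zero. By Lemma 5(a) and $\mathcal E_4$, its conditional variance is at most one tenth of the conditional probability that the first mark falls at step $h$. Let $W_h$ be any function of $y_1,\dots,y_{h-1}$ that stays at its final value $W$ from the first marked step on. Then
$$\sum_h\mathbb E[W_h^2y_h^2]\le\tfrac1{10}\mathbb E[W^2;\text{ mark}].$$

The partial versions of $Y$, $Z$ and $Z'$ are martingales with increments $y_h$, $Z_hy_h$ and $(Z_h+Z'_h)y_h$. Hence $\mathbb EY^2=\mathbb E\sum_hy_h^2\le g/10$, and
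$$\mathbb E(Z-1)^2\le\tfrac2{10}\big(g+\mathbb E(Z-1)^2\big),\qquad \mathbb EZ'^2\le\tfrac3{10}\big(g+\mathbb E(Z-1)^2+\mathbb EZ'^2\big).$$
Rearranging gives $\mathbb E(Z-1)^2\le g/4$ and $\mathbb EZ'^2\le g$. ∎

### C.4 Proof for Theorem 4

Each round uses at most $2S^2AF$ episodes, which gives the stated count. By Lemma 3 and (3), the selected round fails to be faithful and quiet with probability at most $(S^2AJ+3C)/R+0.003\le0.02$. Otherwise, Lemmas 5(b) and 6 bound the error by $O(SA\alpha)$, which is at most $\zeta$ for large $c_0$. ∎

## D Analysis for the Upper Bounds

*Proof of Theorem 1.* Assume the conclusion of Theorem 4. Put $\omega(\pi,\pi')=\phi(\pi)^\top\Sigma^+\phi(\pi')$. Then $|\omega|\le d$, and for $\pi'\sim\nu$,
$$\mathbb E\,\omega(\pi,\pi')^2\le d,\qquad\mathbb E\big[\omega(\pi,\pi')\langle\phi(\pi'),\theta\rangle\big]=\langle\phi(\pi),\theta\rangle.$$
So the conditional mean of $\omega(\pi,\pi_t)G_t$ given the past differs from $V^\pi$ by at most $(1+\sqrt d)\zeta+d\,\mathbb E[c_t\mid\text{past}]$. The first term is at most $\epsilon/3$. The average of the second has expectation at most $dC/n$, so it is at most $\epsilon/3$ with probability at least $0.95$.

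The remaining error is a martingale average. Its increments are at most $2d$ in absolute value and have conditional variance at most $d$. Freedman's inequality and a union bound over $\Pi$ bound it by $\epsilon/3$, with probability at least $0.95$, when $n\ge c_0d\ln(2|\Pi|)/\epsilon^2$.

Alternatively, the vectors $(\Sigma^+)^{1/2}\phi(\pi_t)G_t$ have conditional second moment at most $d$. By Cauchy–Schwarz, the largest martingale error over $\Pi$ then has expectation at most $d/\sqrt n$. So $n\ge c_0d^2/\epsilon^2$ also suffices. The total failure probability is below $1/4$, and Theorem 4 gives the episode count. ∎

*Proof of Corollary 1.* In epoch $m$, evaluate the surviving policies to accuracy $2^{-m}$. Repeat this $O(\log T)$ times and take medians, so that the epoch fails with probability at most $T^{-2}$. Keep the policies whose estimates are within $2^{1-m}$ of the largest.

If no epoch fails, the best policy always survives and each episode of epoch $m$ has regret $O(2^{-m})$. The epoch then costs $\mathrm{poly}(S,A)(2^m+C+\log^*H+m)\log T$. Only epochs with $4^{m-1}\le T$ begin, and summing over them gives the bound. ∎

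*Upper bound in Theorem 3.* Take $L_j=j$ for all $j$ and $J=\lceil\log_2(H/\beta)\rceil$. The stacks again have height at most $J$. Every known edge now falls in the first case of the proof of Lemma 4. Theorem 5 is therefore not needed, and no other step used the Markov property of the policies. ∎

## E Analysis for the Lower Bounds

Consider a single policy with a Bernoulli return of mean $1/2$ or $1/2+3\epsilon$. Distinguishing the two cases takes $\Omega(1/\epsilon^2)$ episodes, and the adversary can make them identical for $\lfloor C/(3\epsilon)\rfloor$ episodes. This gives the first two terms of Theorem 2.

For the third term we may assume $B:=\lfloor(\log^*H-4)/3\rfloor\ge1$, since otherwise the first term dominates. We use no corruption.

### E.1 Construction

Let $\eta=4\epsilon$ and $\gamma=1/(20B^2)$, and define
$$\delta_1=\gamma,\qquad \ell_k=\frac1{\gamma^2\delta_k},\qquad\delta_{k+1}=\gamma\,4^{-\ell_k}.$$
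For $b\in\{0,1\}^B$, put $p_k(b)=\frac12+\sum_{j\le k}b_j\delta_j\in[0.5,0.6]$.

**The MDP $\mathcal M_b$.** The states are *start*, *heads*, *tails*, *found* and *dead*. From *start*, every action leads to *heads* with probability $\eta$, in which case we say the episode *enters*. Otherwise it leads to *dead*, which is absorbing.

In the other three states, four actions move deterministically to the four states other than *start*. The action *flip* leads to *heads* with probability $p_B(b)$ and to *tails* otherwise. The action *collect* pays $1$ and leads to *dead*. All other rewards are zero.

**The policies.** For each $b'\in\{0,1\}^B$, the policy $\pi_{b'}$ runs stages $k=1,\dots,B$ and then collects. Stage $k$ has $\lceil\gamma\,p_{k-1}(b')^{-\ell_k}\rceil\le2^{\ell_k}$ blocks of $\ell_k+1$ steps.

- For the first $\ell_k$ steps of a block, the policy flips in *heads* and stays put elsewhere.
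- In the last step, it moves *heads* to *found* and *tails* to *heads*, and stays in *found*.

The *outcome* of the stage is $1$ if its last block ends in *found*, which means that some block had only heads. Otherwise the outcome is $0$. One further step moves to *heads* if the outcome equals $b'_k$, and to *dead* if not. These policies are deterministic and Markov.

Stage $k$ takes at most $4^{\ell_k}$ steps, so the whole policy takes at most $\ell_{B+1}$ steps. We have $\ell_1=8000B^6\le\mathrm{tow}(B+3)$ and $\ell_{k+1}=\ell_14^{\ell_k}\le2^{2^{\ell_k}}$. Hence $\ell_{B+1}\le\mathrm{tow}(3B+3)<H$, and the policies fit in the horizon.

### E.2 Proof for Theorem 2

Let $k^*$ be the first index at which $b'$ and $b$ differ, with $k^*=B$ if they are equal. In an *ideal episode* of $\pi_{b'}$, the flips of stage $k$ have bias $p_k(b)$. If $b'\ne b$, the ideal episode is also forced to *dead* after stage $k^*$. Its law depends only on $b'$ and $b_1,\dots,b_{k^*}$.

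Consider an ideal stage $k\le k^*$, and put $q=p_{k-1}(b)=p_{k-1}(b')$. If $b_k=0$, the outcome differs from $b_k$ with probability at most $\gamma+q^{\ell_k}\le2\gamma$. If $b_k=1$, it differs with probability at most
$$\exp\big(-\gamma(1+\delta_k/q)^{\ell_k}\big)\le e^{-\gamma\ell_k\delta_k}=e^{-1/\gamma}\le\gamma.$$

Also $p_B(b)-p_k(b)\le2\delta_{k+1}$. So the real and ideal flips of stage $k$ can be coupled to agree, except with probability $4^{\ell_k}\cdot2\delta_{k+1}=2\gamma$. Thus, given entry, the two episodes agree and all outcomes are correct, except with probability $4B\gamma=1/(5B)$.

It follows that $V^{\pi_b}\ge4\eta/5$ in $\mathcal M_b$, while every other policy has value at most $\eta/5$. The gap exceeds $2\epsilon$, so an evaluator identifies $b$ with probability at least $3/4$.

Now draw $b$ uniformly and give the evaluator $N$ ideal episodes. After each one that enters, also reveal $b_1,\dots,b_{k^*}$. The unrevealed bits remain uniform given everything seen. An entering episode reveals at least $j$ new bits with probability at most $2^{1-j}$. So the expected total number of revealed bits is at most $2\eta N$, and all $B$ bits are revealed with probability at most $2\eta N/B$.

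If some bit is unrevealed, the evaluator identifies $b$ with probability at most $1/2$. Adding the coupling error, its success probability with real episodes is at most
$$\frac12+\frac{\eta N}B+\frac{\eta N}{5B}.$$
Hence $N\ge B/(8\eta)=\Omega(\log^*H/\epsilon)$. ∎

### E.3 Proof for the lower bound in Theorem 3

Use the same MDPs and $\gamma=1/(20B^2)$, now with $\delta_k=\gamma^{2k}$ and with $B$ chosen below. In stage $k$, the policy flips $n_k=1/(\gamma\delta_k^2)$ times. The outcome is $1$ if the fraction of heads is at least $p_{k-1}(b')+\delta_k/2$.

By Chebyshev's inequality, an ideal outcome is wrong with probability at most $\gamma$. A real and an ideal flip have Kullback–Leibler divergence at most $20\delta_{k+1}^2$. By Pinsker's inequality, the two versions of the stage can be coupled except with probability $(10n_k\delta_{k+1}^2)^{1/2}=(10\gamma^3)^{1/2}\le2\gamma$.

These are the two estimates used in Appendix E.2, so again $N\ge B/(8\eta)$. The policies take at most $\gamma^{-4B-2}$ steps, which allows $B=\Omega(\log H/\log\log H)$. ∎
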